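# BOUNDS ON COVERAGE PROBABILITIES OF EMPIRICAL LIKELIHOOD CONFIDENCE REGIONS FOR MOMENTS

Claude

*Autonomous unpublished manuscript*

We study the least upper bound, over all continuous distributions and all critical values, on the coverage probability of the empirical likelihood region for the first $k$ moments of a real random variable. With $n$ i.i.d. observations and $k\to\infty$, the bound rises from zero to one at $n=\frac k2\{\log k+O(\sqrt{\log\log k})\}$. The distributions we use to reach this threshold depend on $k$ and have a Cantor-like fine structure. The arcsine distribution does not reach it: its threshold is $\frac k2\{\log k+\log\log k+O(1)\}$, with a Gumbel limit.

**1. Introduction.** An empirical likelihood ratio confidence region can cover the true parameter only if the origin lies in the convex hull of the observed values of the estimating function. Tsao (2004) studied the least upper bound $b(k,n)$ that this places on the coverage probability with $k$ estimating equations and $n$ observations. For large $k$, his bound passes from zero to one near $n=2k$.

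The supremum in $b(k,n)$ runs over estimating functions as well as distributions. A statistician, however, knows the estimating function, and only the distribution is unknown. What is the least upper bound when the estimating function is given? We consider the most familiar case, the first $k$ moments of a real observation. Here no continuous distribution allows a sample size proportional to $k$. We give a finite sample bound which shows that about $\frac k2\log k$ observations are always needed. We then show that, for large $k$ and a suitable distribution, a further $10k\sqrt{\log\log k}$ observations are enough. The theory of polynomial approximation suggests the arcsine law as the most favorable distribution. We find its limiting bound exactly, and it turns out to need a further $(\frac12+o(1))k\log\log k$ observations.

**2. Main results.** Let $Y_1,\ldots,Y_n$ be i.i.d. copies of a real random variable $Y$ with $E|Y|^k<\infty$. Put $\theta_0=(EY,\ldots,EY^k)$ and $m(Y,\theta)=(Y,\ldots,Y^k)-\theta$. As in Owen (2001), let

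$$R(\theta)=\sup\Big\{\prod_{i=1}^n nw_i\ \Big|\ \sum_{i=1}^n w_im(Y_i,\theta)=0,\ w_i\ge0,\ \sum_{i=1}^n w_i=1\Big\},$$

with $R(\theta)=0$ if there are no such weights. Let $l(\theta)=-2\log R(\theta)$ and $\mathcal C_r=\{\theta\mid l(\theta)<r\}$. Our object of study is

$$c(k,n)=\sup_{Y,\,r}P(\theta_0\in\mathcal C_r),\tag{2.1}$$

where $r$ is finite and $Y$ is continuous, that is, has no atoms.

Let $H_n$ be the event that the origin is an interior point of the convex hull of the $m(Y_i,\theta_0)$. If the origin is in the hull of the first $k$ of these vectors, then the nonzero polynomial $(y_1,\ldots,y_k)\mapsto E\prod_i(Y-y_i)$ vanishes at $(Y_1,\ldots,Y_k)$. For continuous $Y$ this has probability zero. The origin is then almost surely not on the boundary of the hull, so $\sup_rP(\theta_0\in\mathcal C_r)=P(H_n)$. By separation, $H_n$ fails exactly when some nonzero polynomial $p$ of degree at most $k$ satisfies

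$$Ep(Y)=0\quad\text{and}\quad p(Y_i)\ge0\ \text{ for all }i.\tag{2.2}$$

THEOREM 1. *Let $d=\lceil k/2\rceil+1$. For all $k,n\ge1$,*

$$c(k,n)\le\sum_{j=0}^d(-1)^j\binom dj\Big(1-\frac jd\Big)^n\le\exp\Big(-\frac k2e^{-2n/k}\Big).\tag{2.3}$$

PROOF. Let $s=\lfloor k/2\rfloor+1$. There is a quadrature rule of Gauss type, with nodes $y_1<\cdots<y_s$, which gives $Ep(Y)$ exactly when $\deg p\le k$ [Akhiezer (1965), Chapter 1]. Put $\omega(y)=\prod_j(y-y_j)^2$. For $j<s$, the polynomial $\omega(y)/\{(y-y_j)(y-y_{j+1})\}$ has degree at most $k$ and vanishes at every node, so it has mean zero. It is nonnegative outside $(y_j,y_{j+1})$. By (2.2), on $H_n$ each of these $s-1$ intervals contains an observation.

For odd $k$, the polynomials $\omega(y)/(y-y_1)$ and $\omega(y)/(y_s-y)$ show the same for $(-\infty,y_1)$ and $(y_s,\infty)$. For even $k$, the polynomial $\omega(y)/\{(y-y_1)(y_s-y)\}$ shows it for their union. In both cases $H_n$ requires $d$ disjoint cells, of total probability one, to be occupied.

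Given that $j\ge1$ observations fall in the union of two cells, both are occupied with probability $1-u^j-(1-u)^j$, where $u$ is the relative probability of the first. This is largest at $u=1/2$. Averaging two cell probabilities therefore cannot lower the probability that all cells are occupied, and so this probability is maximized by equal cells. Inclusion and exclusion gives the first inequality.

Multinomial counts are negatively associated [Joag-Dev and Proschan (1983)], so the sum in (2.3) is at most $\{1-(1-1/d)^n\}^d$. The second inequality follows from $d(1-1/d)^n\ge de^{-n/(d-1)}\ge\frac k2e^{-2n/k}$. $\square$

To see how nearly (2.3) can be attained, we move to a circle. From now on $k$ is sufficiently large, and $c$ and $C$ are positive absolute constants which may change from line to line. Set

$$\eta=(\log k)^{-2},\quad \nu=\lceil\eta k\rceil,\quad M=k+2\nu,\quad L=\eta^{-16},\quad\lambda=2n/M.$$

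Let $\mathbb T=\mathbb R/M\mathbb Z$, with distance $|x-y|$. A trigonometric polynomial will always be real, with period $M$. The *class* of $t$ is the set $[t]=t+\mathbb Z$ of $M$ points of $\mathbb T$, and $\|t\|$ is the distance from $t$ to the nearest integer.

We take $Y=\cos(2\pi X/M)$, where the law of $X\in\mathbb T$ is invariant under $x\mapsto x+1$, and we write $S=\{\pm X_1,\ldots,\pm X_n\}$. The invariance gives $Eg(X)=M^{-1}\int_{\mathbb T}g$ for every trigonometric polynomial $g$ of degree less than $M$. For a trigonometric polynomial $f$, with positive and negative parts $f_+$ and $f_-$, define

$$\hat f(j)=\int_{\mathbb T}f(x)e^{2\pi ijx/M}\,dx,\qquad V(t)=\sum_{x\in[t]}|f(x)|.$$

LEMMA 1. *Let $f$ have degree less than $M$ and $\int|f|=1$. For all $s$ and $t$,*

$$\sum_{x\in[t]}f(x)e^{2\pi ijx/M}=\hat f(j)+e^{2\pi it}\hat f(j-M),\qquad0\le j\le M,\tag{2.4}$$

$$V(s)+V(t)\ge2\|f\|_\infty\|s-t\|,\tag{2.5}$$

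$$\sum_{x\in[t]}\ \max_{|u-x|\le1}\{|f(u)|+|f'(u)|+|f''(u)|\}\le C.\tag{2.6}$$

*In particular, $\sum_{[t]}f=\int f$, the function $V$ is $C$-Lipschitz, and $\int_0^1V=1$.*

PROOF. Substituting $f(x)=M^{-1}\sum_{|j|<M}\hat f(j)e^{-2\pi ijx/M}$ gives (2.4). Subtracting (2.4) at $s$ from (2.4) at $t$ gives $4\|s-t\|\,|\hat f(j-M)|\le V(s)+V(t)$. Since $|\hat f(-j)|=|\hat f(j)|$ and $\|f\|_\infty\le2\max_j|\hat f(j)|$, (2.5) follows.

On an arc $I$ of length 2, any smooth $g$ satisfies $\max_I|g|\le\frac12\int_I|g|+\int_I|g'|$. Apply this to $f$, $f'$ and $f''$, and sum over the arcs centered on $[t]$. Bernstein's inequality $\int|g'|\le2\pi\int|g|$, valid for degree at most $M$ [Zygmund (1959), Chapter X], then gives (2.6). $\square$

The next lemma shows that a failure of $H_n$ always has a local cause.

LEMMA 2. *If $H_n$ fails, there are an arc $A$ of length at most $L$ and a trigonometric polynomial $f$ of degree at most $M-\nu$ such that $\int|f|=1$, $f\ge0$ on $S$ and, for every $t$,*

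$$\sum_{x\in[t]\setminus A}|f(x)|\le\eta^3,\qquad V(t)\le3\eta^3+2\sum_{x\in[t]\cap A}f_-(x).\tag{2.7}$$

PROOF. With $p$ as in (2.2), let $g(x)=p(\cos(2\pi x/M))$. Then $g\not\equiv0$, $\int g=0$ and $g\ge0$ on $S$. The Fejér kernel

$$W(x)=\frac{\sin^2(\pi\nu x/M)}{\nu M\sin^2(\pi x/M)}$$

has degree $\nu-1$ and integral one, and $W(x)\le1/(2\eta|x|^2)$. Its integral over $|x|>\eta^{-15}$ is thus at most $\tau^2$, where $\tau=\eta^7$. Put $f_y(x)=g(x)W(x-y)$. The integral over $y\in\mathbb T$ of

$$\int f_y+\tau^{-1}\int_{|x-y|>\eta^{-15}}|f_y|-2\tau\int|f_y|$$

is at most $-\tau\int|g|$. Choose $y$ at which this expression is negative, and let $f=f_y/\int|f_y|$. Then $\int f\le2\tau$. Since $\int f\ge-1$, the integral of $|f|$ over $|x-y|>\eta^{-15}$ is also at most $2\tau$.

Let $A=\{x:|x-y|\le\eta^{-15}+1\}$. We have

$$|f(x)|\le\tau^{-1/2}\int_x^{x+\sqrt\tau}|f|+\sqrt\tau\max_{|u-x|\le1}|f'(u)|.$$

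By (2.6), the sum of this over $[t]\setminus A$ is at most $C\sqrt\tau\le\eta^3$. The second part of (2.7) follows from $V(t)=\int f+2\sum_{[t]}f_-$. $\square$

We now construct a favorable distribution. Let $\Delta$ be a sufficiently small absolute constant with $1/\Delta$ a multiple of 3. The constants $c$ and $C$ below do not depend on $\Delta$. Put $h=\lceil\sqrt{\log\log k}\,\rceil$ and $K=e^{4h}$, and let

$$\Lambda=\Big\{\Delta\Big(a+\sum_{i=1}^h\sigma_iK^{-i}\Big):a\in\mathbb Z,\ \sigma_i=\pm1\Big\}\subset\mathbb T.$$

We call the points of $\Lambda$ *sites*. The set $\Lambda$ is invariant under $x\mapsto-x$ and $x\mapsto x+\Delta$, and it consists of $q=2^h/\Delta$ classes.

The gap between two adjacent sites has *level* 0 if they differ in $a$, and level $i\ge1$ if they first differ in $\sigma_i$. Its length lies in $[\Delta/2,\Delta]$ in the first case and in $[\Delta K^{-i},2\Delta K^{-i}]$ in the second. Note that $K^{-h}\le\eta^2$ and $K^{-h}=\eta^{2+o(1)}$.

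A *run* is a set of consecutive sites. If a run extends from $u$ to $v$, and $u'<u$ and $v'>v$ are the neighboring sites, then

$$\min(u-u',\,v'-v)\le2K(v-u)+\eta^2.\tag{2.8}$$

Indeed, let $i$ be the larger of the levels of these two gaps, so that the left side is at most $2\Delta K^{-i}$. If $i=h$, this is at most $\eta^2$. If $i<h$, the run contains a gap of level $i+1$, and hence $v-u\ge\Delta K^{-i-1}$.

The following lemma is the main step. It leaves very few ways for $H_n$ to fail.

LEMMA 3. *Let $f$ and $A$ be as in Lemma 2, and let $N$ be the set of sites in $A$ at which $f<0$. If $|N|\le q$, then $|N|=q$, the set $N$ is a union of at most two runs, and its diameter is at most $CK^4$.*

PROOF. *Step 1: each class of sites meets $N$ exactly once.* Since $V$ is Lipschitz and $\Lambda$ has period $\Delta$, the average of $V$ over the $q$ classes is at least $1-C\Delta\ge1/2$. By (2.7), this average is at most $3\eta^3+2\|f\|_\infty$. Thus $\|f\|_\infty\ge1/5$, and (2.5) gives

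$$V(s)+V(t)\ge\tfrac25\|s-t\|.\tag{2.9}$$

A class of sites that misses $N$ has $V\le3\eta^3$. Distinct classes of sites are at least $\eta^{2+o(1)}$ apart, so at most one of them misses $N$. As $|N|\le q$, at most one meets $N$ more than once. At least three lie within $2\Delta$ of a maximum point of $V$. Hence some class $[s]$ has $V(s)\ge1/2$ and meets $N$ in a single point $x_0$. Define

$$z_x=e^{2\pi i(x-x_0)/M},\qquad G_t(j)=\sum_{x\in[t]}f(x)(1-z_x^j).$$

Then $|G_t(j)|\le2V(t)$. By (2.4),

$$G_t(j)=\alpha_j+\beta_je^{2\pi it},\qquad0\le j\le M,\tag{2.10}$$

with coefficients not depending on $t$. Moreover, $\beta_j=0$ for $j<\nu$, because $f$ has degree at most $M-\nu$.

For $x\in[s]\setminus\{x_0\}$ we have $|x-x_0|\ge1$, and summing the geometric series gives $|\nu^{-1}\sum_{0\le j<\nu}z_x^j|\le1-c\eta^2$. Thus, for every $t$,

$$2V(t)\ge\frac1\nu\sum_{0\le j<\nu}\operatorname{Re}G_s(j)\ge c\eta^2\sum_{[s]}f_+-2\eta^3.$$

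Also $2\sum_{[s]}f_+=V(s)+\int f\ge\frac12-V(t)$. It follows that

$$V(t)\ge c\eta^2\qquad\text{for all }t.\tag{2.11}$$

Therefore no class of sites misses $N$, and each meets it exactly once.

*Step 2: there are at most two runs.* Split $N$ into maximal runs. By Step 1, each has diameter less than one. Consider one of them, with $u,v,u',v'$ as in (2.8), and let $B=\max_{[u',v']}|f''|\le C$. By maximality and (2.7), $f\ge-\eta^3$ at $u'$ and $v'$. Comparison with the linear interpolant gives $f_-(x)\le\eta^3+\frac12B(x-u')(v'-x)$ for $x$ in the run. We insert this in (2.7) and absorb the $\eta^3$ terms by (2.11), obtaining

$$V(x)\le2B(x-u')(v'-x)\qquad\text{for }x\text{ in the run}.\tag{2.12}$$

In particular, $V(u)$ and $V(v)$ are at most $C\Delta$.

Let $t_0$ minimize $V$ over the sites. By (2.9), $V(x)\ge\|x-t_0\|/5$ at every site. So both ends of every run lie within $C\Delta$ of $[t_0]$. Each run is therefore *short*, with diameter at most $C\Delta$, or *long*, with diameter at least $1-C\Delta$. The run through $x_0$ is long by (2.12). It is the only long run, since two long runs would share a class.

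Suppose a short run misses $[t_0]$, and let $x_1$ be the nearest point of $[t_0]$. By symmetry we may assume $x_1<u$. Since $x_1$ is a site, $x_1\le u'$, and (2.12) gives

$$(u-x_1)/5\le V(u)\le C\Delta(u-x_1).$$

This is impossible for small $\Delta$. Hence there is at most one short run, and it meets $[t_0]$.

*Step 3: the two runs are close.* We may assume that there is a short run, at distance $J\ge8$ from $x_0$. The classes $[t_0\pm\frac13]$ consist of sites and meet $N$ in the long run, within distance one of $x_0$. By (2.10),

$$G_{t_0}(j)=e^{-\pi i/3}G_{t_0+1/3}(j)+e^{\pi i/3}G_{t_0-1/3}(j),\qquad0\le j\le M.$$

Replacing $f$ by $f_+$ on the right changes it by at most $Cj/M+4\eta^3$. Let $\zeta_x=e^{\mp\pi i/3}$ for $x\in[t_0\pm\frac13]$. Summing over these two classes and using (2.11), we get

$$\Big|\sum_x\zeta_xf_+(x)(1-z_x^j)\Big|\le3V(t_0)+C\min(j/M,1).\tag{2.13}$$

By (2.6), this also holds for $j>M$.

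We average (2.13) over a random $j\ge0$ with probability generating function

$$\phi(z)=\frac1{1+\{M(1-z)/J\}^{1/4}}.$$

This is a probability generating function because it is a geometric compound of $1-(1-z)^{1/4}$, which has nonnegative coefficients. On the right of (2.13),

$$E\min(j/M,1)\le2\{1-\phi(e^{-1/M})\}\le2J^{-1/4}.$$

On the left, $1-\phi(z_x)=w/(1+w)$, where $w=\{M(1-z_x)/J\}^{1/4}$. Both $w$ and $w/(1+w)$ have argument at most $\pi/8$ in absolute value. Since $\pi/3+\pi/8<\pi/2$,

$$\operatorname{Re}[\zeta_x\{1-\phi(z_x)\}]\ge c|1-\phi(z_x)|.$$

If $|x-x_0|\ge J/4$, then $|w|\ge1$ and $|1-\phi(z_x)|\ge1/2$. Taking real parts thus bounds the sum of $f_+$ over such points of the two classes by $C\{V(t_0)+J^{-1/4}\}$. The sum of $f_-$ over them is at most $2\eta^3$, and $|f|\le V(t_0)$ on $[t_0]$. Hence

$$|f(x)|\le C\{V(t_0)+J^{-1/4}\}\qquad\text{for }x\in t_0+\tfrac13\mathbb Z,\ |x-x_0|\ge J/4.\tag{2.14}$$

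Fix a Schwartz function $\psi$ whose transform $\int\psi(x)e^{-2\pi i\xi x}dx$ equals one on $[-1,1]$ and vanishes outside $(-2,2)$. Regarding $f$ as a periodic function on $\mathbb R$, Poisson summation gives

$$f''(y)=\frac13\sum_{x\in t_0+\frac13\mathbb Z}f(x)\psi''(y-x).$$

When $|y-x_0|\ge J/2$, the terms not covered by (2.14) contribute at most $C/J$. For the short run, therefore, $B\le C\{V(t_0)+J^{-1/4}\}$. But (2.12) gives $V(t_0)\le C\Delta^2B$. As $\Delta$ is small, $B\le CJ^{-1/4}$.

Finally, apply (2.9), (2.11), (2.12) and (2.8) at the ends of the short run:

$$c(v-u+\eta^2)\le V(u)+V(v)\le CBK(v-u+\eta^2).$$

Thus $B\ge c/K$, and so $J\le CK^4$. $\square$

THEOREM 2. *Let $k\to\infty$, with $n$ depending on $k$.*

(a) *If $2n/k-\log k\to-\infty$, then $c(k,n)\to0$.*

(b) *If $2n/k\ge\log k+20\sqrt{\log\log k}$, then $c(k,n)\to1$.*

PROOF. Part (a) follows from Theorem 1. For (b), let $X$ be uniform on $\Lambda$, and note that $\lambda\ge\log M+19\sqrt{\log\log k}$. Call a site *empty* if it is not in $S$. A given set of $j$ sites within one of the two half-circles between $0$ and $M/2$ is empty with probability at most $e^{-\lambda j/q}$. Since $q=(\log k)^{o(1)}$ and $\log L=O(\log\log k)$, each of the following events has probability tending to zero.

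(i) Some site within distance $L$ of $0$ or $M/2$ is empty. The probability is at most $CqLe^{-\lambda/(2q)}$.

(ii) Some $q+1$ sites lying in one half-circle and in an arc of length $L$ are empty. The probability is at most

$$qM(2qL)^qe^{-\lambda(1+1/q)}\le q(2qL)^qe^{-\lambda/q}.$$

(iii) Some set of the form given by Lemma 3, lying in one half-circle, is empty. There are $qM$ choices for the start of the first run, $q$ for its size, and $CqK^4$ for the start of the second. The probability is thus at most $Cq^3K^4Me^{-\lambda}$. This tends to zero because $q^3K^4=\Delta^{-3}e^{(16+3\log2)h}$ and $16+3\log2<19$.

Suppose $H_n$ fails and (i) does not occur. The set $N$ of Lemma 3 consists of empty sites in an arc of length at most $L$, so it lies in one half-circle. If $|N|>q$, then (ii) occurs. Otherwise (iii) occurs. Hence $P(H_n)\to1$.

This $Y$ is discrete. For fixed $k$ and $n$, replace it by $Y+\varepsilon U$, with $U$ independent and uniform on $(-1,1)$. As $\varepsilon\to0$, the observations and the moments converge. Since $H_n$ is an open condition on these, Fatou's lemma gives $c(k,n)\ge P(H_n)$. $\square$

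We turn to the arcsine law, with density $\pi^{-1}(1-y^2)^{-1/2}$ on $(-1,1)$. It corresponds to $X$ uniform on $\mathbb T$. A *gap* now means a component of $\mathbb T\setminus S$. Let $\delta=(\log k)^{-3/4}$.

LEMMA 4. *Let $f$ and $A$ be as in Lemma 2. Suppose that all gaps are shorter than one, and that the gaps $I$ meeting $A$ satisfy*

$$\sum_I(|I|-2\delta)_+\le1.\tag{2.15}$$

*Then some gap has length at least $1-C\delta^2$.*

PROOF. We consider only gaps that meet $A$. For $\delta\le\rho<1$, let $\chi_\rho(t)$ be the number of them that contain a point of $[t]$ at distance more than $\rho$ from $S$. At a point $x$ within $\rho$ of $S$, we have $f_-(x)\le\rho\max_{|u-x|\le1}|f'(u)|$. So (2.6) and (2.7) give

$$V(t)\le C\rho+2\|f\|_\infty\chi_\rho(t).$$

Condition (2.15) says that $\int_0^1\chi_\delta\le1$. Integrating the last display with $\rho=\delta$ gives $\|f\|_\infty\ge1/5$, so (2.9) holds again. Consequently the set $\{\chi_\rho=0\}\subset\mathbb R/\mathbb Z$ has diameter at most $C\rho$. Using $\int_0^1\chi_\delta\le1$ once more, for an absolute constant $C_1$,

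$$|\{\chi_\delta\ge2\}|\le|\{\chi_\delta=0\}|\le C_1\delta.$$

Take $\rho=(C_1+3)\delta$, and let $(a,b)$ be a gap longer than $\rho$. It contains no point of $[a]$. If $\chi_\rho(a)>0$, this gap and another one would make $\chi_\delta\ge2$ on $(a+\delta,a+\rho-\delta)$, which is too long. Hence $\chi_\rho(a)=0$, and likewise $\chi_\rho(b)=0$. It follows that $\|b-a\|\le C\delta$.

Every gap therefore has length at most $C\delta$ or at least $1-C\delta$. By (2.15), at most one is of the long kind. In a short gap, $f_-(x)\le C\delta^2\max_{|u-x|\le1}|f''(u)|$. So $V(t)\le C\delta^2$ whenever $[t]$ meets no long gap. Since $\int_0^1V=1$, a long gap $(a,b)$ exists. Neither $[a]$ nor $[b]$ meets it, and (2.9) gives $1-(b-a)=\|b-a\|\le C\delta^2$. $\square$

THEOREM 3. *Let $Y$ have the arcsine law. If $k\to\infty$ and $2n/k-\log(k/2)-\log\log k\to x\in\mathbb R$, then*

$$\sup_rP(\theta_0\in\mathcal C_r)\to\exp(-e^{-x}).$$

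PROOF. Let $D$ be the length of the longest gap. Suppose $D>M/(k+1)$. Choose $a$ and $b=a+M/(k+1)$ in that gap, so that the $k+1$ equally spaced points through $a$ avoid $S$. The trigonometric polynomial

$$g(u)=\frac{\sin^2\{\pi(k+1)(u-a)/M\}}{\sin\{\pi(u-a)/M\}\sin\{\pi(u-b)/M\}}$$

has degree $k$ and vanishes at these $k+1$ points, so $\int g=0$. It is positive on $S$. Then $g(u)+g(-u)$ is a polynomial in $\cos(2\pi u/M)$ satisfying (2.2), and $H_n$ fails.

For the converse, divide $\mathbb T$ into equal cells of length between $\delta/3$ and $\delta/2$, with $0$ and $M/2$ among the endpoints. We have $\lambda\ge\log M$ and $\lambda\delta\ge(\log k)^{1/4}$. The probability that a cell within distance $L+2$ of $0$ or $M/2$ misses $S$ is at most $(CL/\delta)e^{-\lambda\delta/3}\to0$.

Outside this event, suppose $D<1$ and (2.15) fails for some arc of length at most $L$, with $j\ge1$ nonzero terms. The corresponding gaps contain $j$ blocks of consecutive empty cells, of total length more than $1+j\delta$. The blocks lie in one half-circle and in an arc of length $L+2$. The probability of this is at most

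$$\sum_{j\ge1}M(CL/\delta)^{2j}e^{-\lambda(1+j\delta)}\to0.$$

Lemmas 2 and 4 and the first paragraph now give

$$P(D<1-C\delta^2)-o(1)\le P(H_n)\le P\{D\le M/(k+1)\}.\tag{2.16}$$

Both thresholds in (2.16) are $1+o(1/\log k)$.

Let $D_n$ be the largest spacing of the uniform sample $2|X_i|/M$ in $[0,1]$. The gaps containing $0$ and $M/2$ have length $O_p(M/n)$, so $D=MD_n/2$ with probability tending to one. Lévy (1939) showed that $P(nD_n-\log n\le x)\to\exp(-e^{-x})$. Since $\lambda-\log n\to x$, both sides of (2.16) have this limit. $\square$

**3. Concluding remarks.** The bound $b(k,n)=P\{\mathrm{Bin}(n-1,1/2)\ge k\}$ also applies to moments, so in practice one should use the smaller of it and (2.3). Table 1 compares them. They are close for small $k$, and (2.3) is the stronger as $k$ grows.

TABLE 1
*Smallest $n$ at which each bound reaches 0.95*

| Bound | $k=3$ | $k=5$ | $k=7$ | $k=9$ | $k=19$ | $k=99$ |
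|---|---|---|---|---|---|---|
| $b(k,n)$ | 12 | 17 | 22 | 27 | 50 | 223 |
| Sum in (2.3) | 11 | 16 | 21 | 27 | 57 | 349 |

For a particular distribution, the cells in the proof of Theorem 1 may have very unequal probabilities. With normal data and odd $k$, the sample must extend beyond both extreme Gauss–Hermite nodes. This alone rules out 95% coverage for five moments when $n\le85$, and for nine moments when $n\le1700$.

Before smoothing, the distribution used for Theorem 2 has the same first $k$ moments as the arcsine law. Yet at $n=\lceil\frac k2(\log k+\frac12\log\log k)\rceil$, the probability of $H_n$ tends to one for the former and to zero for the latter. Informally, a fatal gap in an arcsine sample can start at any observation, and this costs the term $\log\log k$. The set $\Lambda$ offers far fewer starting points, while (2.8) prevents distant gaps from acting together. This comparison is asymptotic, and the constant 20 has not been optimized. We do not know whether the term $\sqrt{\log\log k}$ in Theorem 2 is necessary.

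We close with the related literature. The formula for $b(k,n)$ comes from Wendel (1962). Tsao (2004) proved that it is an upper bound for $k\le2$ and conjectured this for all $k$. For absolutely continuous vectors, that inequality is a theorem of Wagner and Welzl (2001). Hayakawa, Lyons and Oberhauser (2023) extended it to every distribution for which the hull of $k$ observations almost surely misses the origin, which includes ours. They also bounded the least $n$ at which the hull probability reaches $1/2$ in terms of Tukey depth. For the arcsine law, their bounds are of orders $k$ and $k^2$.

Up to a null event, for continuous $Y$ the event $H_n$ says that the sample carries a positive quadrature rule of degree $k$. For general function spaces of dimension $k$, Migliorati and Nobile (2022) obtained positive rules from a number of random nodes at least quadratic in $k$. Neumayer, Schäfer and Ullrich (2026) showed that a constant multiple of $k\log k$ nodes from a suitable density is enough. For univariate polynomials, Theorem 2 identifies the best constant when the nodes are drawn from the distribution being integrated, and shows that no $k\log\log k$ term is needed.

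Several of our devices are borrowed. The test polynomials in Theorem 1 are those of the classical separation theorems for Gauss nodes [Szegő (1975), Chapter III]. The function $g$ in Theorem 3 is the extremal polynomial of Babenko (1984). He proved that a nonzero trigonometric polynomial of degree $k$ and mean zero is negative on at least a fraction $1/(k+1)$ of the circle. Lemmas 3 and 4 may be read as stability versions of that theorem. The function $\phi$ in Lemma 3 generates the discrete Mittag-Leffler distribution of Pillai and Jayakumar (1995).
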